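# Decoupled Calibration and Finite-sample Doubly Robust Inference for Odds Ratios and Risk Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrated estimation gives doubly robust confidence intervals, but in partially logistic and log-linear models the equations for the two working models are coupled. We ask whether the coupling comes from the models or from the estimating functions chosen for them. For a binary treatment, we show that one choice removes it: the estimator becomes twice the log ratio of two separately minimized exponential losses. This choice is forced. Under any other smooth weighting by the fitted nuisance functions, the population equations can have several roots which disagree about the treatment effect. With high-dimensional data, two Lasso fits give Wald intervals for an explicit target, even if both working models are wrong. The target is the true effect if either is right. For bounded outcomes, we also obtain doubly robust intervals which have guaranteed coverage at every sample size and agree with the Wald intervals to first order.

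## 1 Introduction

A doubly robust estimating function depends on two working models and is unbiased when either is correct. Calibration fits the two models so that the mean of the estimating function is stationary in their coefficients. Errors in the fitted coefficients then have only second-order effects, which makes inference possible after regularization.

Ghosh and Tan (2020) developed this approach in general. In their partially logistic and log-linear examples, each calibration equation involves both sets of coefficients and the parameter of interest. They handle this by fitting initial models and then updating each once. Their argument requires a correct working model, and they raise the problem of inference about a target value when neither is correct.

A doubly robust estimating function in these examples can be multiplied by any function of the two fitted values. This preserves double robustness but changes the calibration equations. We ask which multipliers, if any, give equations with a unique solution.

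There is exactly one, up to scale. For a binary outcome $Y$, a binary treatment $Z$ and regressors $\xi$, it leads to the following estimator of the adjusted log odds ratio:

$$
2\log\frac{\min_\beta\sum_{i:\,Y_i=Z_i}\exp\{-(2Y_i-1)\beta^{T}\xi_i\}}{\min_\beta\sum_{i:\,Y_i\ne Z_i}\exp\{-(2Y_i-1)\beta^{T}\xi_i\}} .
$$

Without covariates, this is the sample log odds ratio. With covariates, it is consistent if either $Y$ given $(Z,X)$ or $Z$ given $(Y,X)$ follows a logistic regression, although neither regression is fitted.

Our contributions are as follows.

- We decouple the calibration equations for odds ratios and risk ratios (Proposition 1), and prove that every other multiplier allows multiple roots (Theorem 1). For the usual logistic estimating function, a false root can occur at any value of the effect even when both working models are correct (Proposition 2).
- We obtain high-dimensional Wald intervals without initial estimators, valid for an explicit target under arbitrary misspecification (Theorem 2).
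- We construct doubly robust intervals with finite-sample coverage (Theorem 3). They agree with the Wald intervals to first order (Theorem 4) and, for the odds ratio, can attain the efficiency bound (Corollary 1).

**Related work.** Calibration equations go back to Kim and Haziza (2014) and Vermeulen and Vansteelandt (2015). Tan (2020) observed that they can be solved in sequence when an outcome model is linear. With two nonlinear models, Smucler et al. (2019), Ghosh and Tan (2020) and Liu et al. (2021) use preliminary fits. All of these guarantees are asymptotic. We know of no earlier doubly robust interval for these parameters with both finite-sample coverage and Wald length. We do not improve the sparsity rates in this literature.

In the logistic case our estimating function belongs to the class of Chen (2007), Tchetgen Tchetgen et al. (2010) and Tan (2019), where the multiplier is chosen for efficiency or convenience. What is new is its effect on calibration. The exponential loss is that of AdaBoost (Friedman et al. 2000).

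Bounding an optimal value from below in sample, and from above out of sample, is an idea from stochastic programming (Mak et al. 1999). We combine it with the test of Gaffke (2005), whose validity was proved by Vlassis and Thomas (2026). For a single bounded mean, intervals that are valid in finite samples and asymptotically efficient are studied by Romano and Wolf (2000) and Ming et al. (2026).

## 2 Double robustness and decoupled calibration

### 2.1 Calibration equations

Let $U_1,\ldots,U_n$ be independent copies of $U=(Y,Z,X)$, with $Z$ binary, and let $\tilde E$ denote the sample average. Let $\xi=\xi(X)$ be a vector of $p$ known functions, bounded by 1 in absolute value, with $\xi_1\equiv1$.

Consider an estimating function $\tau(U;\theta,g,h)$, where $g=\alpha^T\xi$ and $h=\gamma^T\xi$ are the linear predictors of the two working models. The equation for $\theta$ and the two calibration equations are

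$$
E(\tau)=0,\qquad E\Big(\xi\,\frac{\partial\tau}{\partial g}\Big)=0,\qquad E\Big(\xi\,\frac{\partial\tau}{\partial h}\Big)=0. \tag{1}
$$

A *root* is a solution $(\theta,\alpha,\gamma)$ of (1). The next two examples are those of Ghosh and Tan (2020), with a logistic treatment model as in their simulations.

**Example 1.** Let $Y$ be binary, with $P(Y=1\mid Z,X)=\operatorname{expit}\{\theta^*Z+g^*(X)\}$ and $P(Z=1\mid Y=0,X)=\operatorname{expit}h^*(X)$. The usual estimating function is

$$
e^{-\theta ZY}(Y-\operatorname{expit}g)(Z-\operatorname{expit}h). \tag{2}
$$

For $y,z\in\{0,1\}$, put $W_{yz}=1(Y=y,Z=z)$.

**Example 2.** Let $Y\ge0$, with $E(Y\mid Z,X)=\exp\{\theta^*Z+g^*(X)\}$ and $P(Z=1\mid X)=\operatorname{expit}h^*(X)$. The usual estimating function is

$$
(Ye^{-\theta Z}-e^{g})(Z-\operatorname{expit}h). \tag{3}
$$

Put $W_{1z}=Y\,1(Z=z)$ and $W_{0z}=1(Z=z)$.

We assume throughout that the $W_{yz}$ are nonnegative and integrable, and that $\mu_{yz}(X)=E(W_{yz}\mid X)$ is positive. In both examples, the semiparametric model states that

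$$
\mu_{yz}(X)=\mu_{00}(X)\exp\{y\,g^*(X)+z\,h^*(X)+yz\,\theta^*\}. \tag{4}
$$

A working model is *correct* if (4) holds and the corresponding function, $g^*$ or $h^*$, lies in the linear span of $\xi$.

### 2.2 Decoupling

Put $u=(g+h+\theta)/2$ and $v=(g-h)/2$, and define

$$
\tau_0=e^{-\theta/2}\big(W_{11}e^{-u}+W_{00}e^{u}\big)-\big(W_{10}e^{-v}+W_{01}e^{v}\big).
$$

The functions (2) and (3) equal $w\tau_0$, with respectively

$$
w=\frac1{4\cosh(g/2)\cosh(h/2)},\qquad w=\frac{e^{g/2}}{2\cosh(h/2)}.
$$

Define $u^*,v^*$ from $(\theta^*,g^*,h^*)$ in the same way, and let $\rho=(\mu_{10}\mu_{01})^{1/2}$. Model (4) becomes

$$
\mu_{11}=\rho e^{\theta^*/2+u^*},\quad \mu_{00}=\rho e^{\theta^*/2-u^*},\quad \mu_{10}=\rho e^{v^*},\quad \mu_{01}=\rho e^{-v^*}. \tag{5}
$$

At $\theta=\theta^*$ it follows that

$$
E(\tau_0\mid X)=2\rho\{\cosh(u-u^*)-\cosh(v-v^*)\}=4\rho\sinh\frac{g-g^*}{2}\,\sinh\frac{h-h^*}{2}. \tag{6}
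$$

The product form shows that $w\tau_0$ is doubly robust for every multiplier $w(\theta,g,h)$. The difference form explains why $\tau_0$ separates. Define the convex losses

$$
\ell_1(\beta)=W_{11}e^{-\beta^T\xi}+W_{00}e^{\beta^T\xi},\qquad \ell_2(\beta)=W_{10}e^{-\beta^T\xi}+W_{01}e^{\beta^T\xi},
$$

and the risks $R_j(\beta)=E\ell_j(\beta)$. If $E(\xi\xi^T)$ is nonsingular, positivity of the $\mu_{yz}$ makes $R_j$ strictly convex and coercive. Otherwise, redundant coordinates can be dropped. In either case a minimizer $\bar\beta_j$ exists, and $\bar R_j=R_j(\bar\beta_j)>0$. Our target is

$$
\bar\theta=2\log(\bar R_1/\bar R_2).
$$

**Proposition 1.**

*(i) If $E(\xi\xi^T)$ is nonsingular, then (1) with $\tau=\tau_0$ has exactly one root, and its first coordinate is $\bar\theta$. This does not require model (4).*

*(ii) If either working model is correct, then $\bar\theta=\theta^*$.*

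**Proof.** (i) Write $u=\beta_1^T\xi$ and $v=\beta_2^T\xi$. Because $\xi$ contains a constant, $(\theta,\alpha,\gamma)\mapsto(\theta,\beta_1,\beta_2)$ is a bijection. The sum and difference of the last two equations in (1) are equivalent to $\nabla R_1(\beta_1)=0$ and $\nabla R_2(\beta_2)=0$. The first equation then reads $e^{-\theta/2}\bar R_1=\bar R_2$.

(ii) By (5),

$$
R_1(\beta)=2e^{\theta^*/2}E\{\rho\cosh(\beta^T\xi-u^*)\},\qquad R_2(\beta)=2E\{\rho\cosh(\beta^T\xi-v^*)\}.
$$

If $h^*$ is in the span of $\xi$, then $u^*-v^*=h^*+\theta^*/2=\delta^T\xi$ for some $\delta$. Hence $R_1(\delta+\beta)=e^{\theta^*/2}R_2(\beta)$ for all $\beta$.

If $g^*$ is in the span, then $u^*+v^*=g^*+\theta^*/2=\delta^T\xi$ for some $\delta$. Since $\cosh$ is even, $R_1(\delta-\beta)=e^{\theta^*/2}R_2(\beta)$ for all $\beta$.

In either case, minimizing over $\beta$ gives the result. □

Double robustness is thus a symmetry of the two risks. Up to the factor $e^{\theta^*/2}$, one working model makes them translates of each other, and the other makes them reflections.

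**Remark 1.** The target also has a meaning when the effect varies. Suppose that $X$ is discrete and $\xi$ is saturated, and let $\theta(X)=\log\{\mu_{11}\mu_{00}/(\mu_{10}\mu_{01})\}$. Pointwise minimization gives $e^{\bar\theta/2}=E\{\rho e^{\theta(X)/2}\}/E(\rho)$.

### 2.3 Multiple roots

In Example 1, every doubly robust estimating function $\tau(Y,Z;\theta,g,h)$ has the form $w\tau_0$. Indeed, double robustness requires the polynomial

$$
\sum_{y,z}\tau(y,z;\theta,g,h)\,e^{yg+zh+yz\theta}\,a^yb^z
$$

to vanish when $a=1$ or $b=1$. It is therefore a multiple of $(1-a)(1-b)$, which determines $\tau$ up to a factor.

A nonzero factor depending only on $\theta$ does not change (1). The next theorem shows that any other smooth positive factor destroys uniqueness.

**Theorem 1.** *In Example 1 or 2, let $\tau=w\tau_0$, where $w(\theta,g,h)$ is positive and twice continuously differentiable on $\mathbb R^3$. Fix $\theta^*$ such that $w(\theta^*,\cdot,\cdot)$ is not constant. There is $\epsilon>0$ with the following property.*

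*For any $\theta_1,\theta_2$ within $\epsilon$ of $\theta^*$, there is a distribution satisfying (4) under which (1) has two distinct roots, with first coordinates $\theta_1$ and $\theta_2$. It can be chosen with $X$ finitely supported, $p=5$ and $E(\xi\xi^T)$ nonsingular.*

Taking $\theta_1=\theta_2=\theta^*$ shows that the calibration equations can fail to determine the nuisance coefficients even when $\theta^*$ is known. For (2) and (3), taking $\theta_1<\theta^*=0<\theta_2$ gives roots which disagree about the sign of the effect. For (2), more is true.

**Proposition 2.** *Let $\tau$ be (2), and let $\theta\ne\theta^*$ be any two numbers. There is a distribution in Example 1, with true effect $\theta^*$ and both working models correct, under which (1) has a root with first coordinate $\theta$. Again $X$ is finitely supported, $p=5$ and $E(\xi\xi^T)$ is nonsingular.*

Both results are proved in the Supplement. They do not contradict Ghosh and Tan (2020), whose initial estimators select the appropriate root when a working model is correct. They show that some such selection is needed unless $\tau_0$ is used.

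## 3 Regularized estimation and confidence intervals

### 3.1 Two algorithms

Proposition 1 reduces the problem to estimating two minimum values. Let $z_{c/2}$ be the upper $c/2$ quantile of $N(0,1)$.

> **Algorithm 1 (Wald interval).**
> 1. For $j=1,2$, compute a minimizer $\hat\beta_j$ of $\tilde E\ell_j(\beta)+\lambda\|\beta\|_1$. Put $\hat R_j=\tilde E\ell_j(\hat\beta_j)$.
> 2. Compute $\hat\theta=2\log(\hat R_1/\hat R_2)$ and $\hat V=4\tilde E\big[\{\ell_1(\hat\beta_1)/\hat R_1-\ell_2(\hat\beta_2)/\hat R_2\}^2\big]$.
> 3. Report $\hat\theta\pm z_{c/2}(\hat V/n)^{1/2}$.

For a minimum value, the error caused by fitting has a known sign. The empirical minimum is at most the empirical loss at $\bar\beta_j$, and the risk of any fitted coefficient is at least $\bar R_j$. The second algorithm uses these two inequalities in place of a convergence rate. It requires

$$
W_{11}+W_{00}\le1,\qquad W_{10}+W_{01}\le1. \tag{7}
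$$

This always holds in Example 1. It holds in Example 2 if $Y$ is scaled to lie in $[0,1]$. The algorithm takes a sparsity bound $s\in\{1,\ldots,p\}$, where $s=p$ imposes no restriction.

> **Algorithm 2 (finite-sample interval).**
> 1. From $m$ observations, compute pilot estimates $\check\beta_1,\check\beta_2$ by any method. Put $B_j=\sup_x\exp|\check\beta_j^T\xi(x)|$. Label the other observations $1,\ldots,N$, where $N=n-m$.
> 2. For independent standard exponential weights $\omega_0,\ldots,\omega_N$, let $L_j(\beta)=N^{-1}\sum_{i=1}^N\omega_i\ell_j(U_i;\beta)$. Compute
> $$L_j^+=L_j(\check\beta_j)+\omega_0B_j/N,$$
> and a number $L_j^-$ such that $0\le L_j^-\le\inf_{\|\beta\|_0\le s}L_j(\beta)$.
> 3. Put $T_-=2\log(L_1^-/L_2^+)$ and $T_+=2\log(L_1^+/L_2^-)$, allowing infinite values.
> 4. With $P_\omega$ denoting probability over the weights, report the interval with endpoints
> $$\hat\theta_-=\inf\{t:P_\omega(T_-\le t)>c/2\},\qquad \hat\theta_+=\sup\{t:P_\omega(T_+\ge t)>c/2\}.$$

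If $s=p$, the infimum in step 2 is a convex problem. If $s<p$, a search over subsets can be avoided as follows. Write $L=L_j$, and let $\hat\beta$ minimize $L(\beta)+\lambda\|\beta\|_1$. Let $\hat t$ be the sum of all but the $s$ largest absolute coordinates of $\hat\beta$. Define

$$
\hat\kappa=\max_{\Delta=\Delta^T}\big[\lambda_{\min}\{\nabla^2L(\hat\beta)+\Delta\}-8s\|\Delta\|_{\max}\big],
$$

where $\|\cdot\|_{\max}$ is the largest absolute entry. This is a semidefinite program of the kind used for sparse eigenvalues by d'Aspremont et al. (2007). Take

$$
L^-=\begin{cases}\max\{0,\ L(\hat\beta)-2\lambda\hat t-6s\lambda^2/\hat\kappa\}&\text{if }\hat\kappa\ge24s\lambda,\\ 0&\text{otherwise.}\end{cases} \tag{8}
$$

By Lemma S5, this is a valid lower bound for every data set.

### 3.2 Theoretical analysis

In the asymptotic results, $p$, $s$ and the distribution of $U$ may change with $n$. Put

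$$
r_n=\{\log(epn)/n\}^{1/2},\qquad \varphi=2\Big\{\frac{\ell_1(\bar\beta_1)}{\bar R_1}-\frac{\ell_2(\bar\beta_2)}{\bar R_2}\Big\},\qquad V=E(\varphi^2).
$$

Note that $E(\varphi)=0$.

**Assumption 1.** For positive constants $C_0,\kappa$ and $j=1,2$:

(i) $E\exp(W/C_0)\le2$, where $W=\sum_{y,z}W_{yz}$;

(ii) $\|\bar\beta_j\|_0\le s$ and $\sup_x|\bar\beta_j^T\xi(x)|\le C_0$;

(iii) $\Sigma_j=E\{\ell_j(\bar\beta_j)\xi\xi^T\}\succeq\kappa I$, and $V\ge\kappa$.

Every Lasso fit on $k$ observations uses $\lambda=Ar_k$, where the constant $A$ is sufficiently large in terms of $C_0$.

**Theorem 2.** *Under Assumption 1, if $sr_n\to0$, then*

$$
\hat\theta-\bar\theta=\tilde E(\varphi)+O_p(sr_n^2),\qquad \hat V=V+o_p(1).
$$

*If $s\log(epn)=o(n^{1/2})$, the interval of Algorithm 1 covers $\bar\theta$ with probability tending to $1-c$. The same then holds for $\theta^*$ if either working model is correct.*

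**Remark 2.** The statement about $\bar\theta$ assumes no model. For Examples 1 and 2, it provides the inference under double misspecification that Ghosh and Tan (2020) ask about. Their sparsity condition concerns four target vectors, and ours concerns two. When both models are correct, the conditions agree up to constants and the form of the logarithm. Otherwise the targets differ, and the conditions are not directly comparable.

The next theorem does not use Assumption 1. Its proof uses the following result, conjectured by Gaffke (2005) and proved by Vlassis and Thomas (2026); see also Ming et al. (2026, Theorem 2.1).

> *Let $x_1,\ldots,x_N$ be independent nonnegative random variables with means at most 1. Let $\omega_0,\ldots,\omega_N$ be independent standard exponential variables, independent of the $x_i$. Put $K=P_\omega\{\sum_{i=1}^N\omega_i(x_i-1)\le\omega_0\}$. Then $P(K\le a)\le a$ for all $a\in[0,1]$.*

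**Theorem 3.** *Suppose that (7) holds and that each $R_j$ has a minimizer with at most $s$ nonzero coordinates. Then, for every $n>m$ and every $p$,*

$$
P(\bar\theta<\hat\theta_-)\le c/2,\qquad P(\bar\theta>\hat\theta_+)\le c/2.
$$

*In particular, in Example 1 with $s=p$, Algorithm 2 covers $\theta^*$ with probability at least $1-c$ whenever either working model is correct.*

**Proof.** Condition on the pilot sample, and take $\bar\beta_1$ with at most $s$ nonzero coordinates. Put $q=e^{\bar\theta/2}$ and

$$
x_i=1+\frac{\ell_1(U_i;\bar\beta_1)-q\,\ell_2(U_i;\check\beta_2)}{qB_2},\qquad i=1,\ldots,N.
$$

These variables are independent. They are nonnegative because (7) gives $\ell_2(U_i;\check\beta_2)\le B_2$. Their means are at most 1 because $\bar R_1=q\bar R_2\le qR_2(\check\beta_2)$.

The event $\sum_i\omega_i(x_i-1)\le\omega_0$ is the event $L_1(\bar\beta_1)\le qL_2^+$. Since $L_1^-\le L_1(\bar\beta_1)$, it implies $T_-\le\bar\theta$. Therefore

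$$
K\le P_\omega(T_-\le\bar\theta). \tag{9}
$$

If $\bar\theta<\hat\theta_-$, the right side is at most $c/2$. Hence $P(\bar\theta<\hat\theta_-)\le P(K\le c/2)\le c/2$. Exchanging the two losses proves the other bound. The last assertion follows from Proposition 1. □

**Remark 3.** Simulating the weights preserves coverage. Use $J$ independent draws and an integer $1\le k\le(J+1)c/2$, and report the $k$th smallest $T_-$ and the $k$th largest $T_+$. Given the data, the number of draws with $T_-\le\bar\theta$ is binomial. By (9), its success probability is stochastically at least uniform. The number is therefore stochastically at least uniform on $\{0,\ldots,J\}$, and falls below $k$ with probability at most $c/2$.

With poor overlap or an ill-conditioned design, the interval can be long or unbounded. Under the conditions which justify the Wald interval, the guarantee costs nothing to first order.

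**Theorem 4.** *Suppose that (7) and Assumption 1 hold, that $m=o(n)$, and that $sr_m^2=o(n^{-1/2})$. Compute the pilots by step 1 of Algorithm 1. Let $L_j^-$ be either the exact infimum or the bound (8). Then*

$$
\hat\theta_\pm=\hat\theta\pm z_{c/2}(V/n)^{1/2}+o_p(n^{-1/2}).
$$

Such an $m$ exists whenever $s\log(epn)=o(n^{1/2})$.

## 4 Applications

**Example 3 (efficient inference for an odds ratio).** Return to Example 1. Multiplying every $W_{yz}$ by a fixed function $\nu(X)\in(0,1]$ preserves (4) and (7). Theorem 1 does not apply to such a weight, because it does not vary with $(g,h)$. Run Algorithm 1 on a separate set of $m$ observations, and put

$$
\hat\nu(x)=\big\{e^{-\hat\theta/2}\cosh(\hat\beta_1^T\xi(x))+\cosh(\hat\beta_2^T\xi(x))\big\}^{-1}.
$$

Then apply Algorithm 2 to the remaining data, with $\hat\nu(X)W_{yz}$ in place of $W_{yz}$.

**Corollary 1.** *If $s=p$ and either working model is correct, this interval covers $\theta^*$ with probability at least $1-c$ at every sample size. For any $s$, if both models are correct and the conditions of Theorem 4 hold, its length is $2z_{c/2}(V_{\rm eff}/n)^{1/2}\{1+o_p(1)\}$, where*

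$$
V_{\rm eff}^{-1}=E\Big\{\Big(\sum_{y,z}\mu_{yz}^{-1}\Big)^{-1}\Big\}.
$$

Here we set $\hat\nu\equiv1$ if the preliminary $\hat\theta$ is not finite. The quantity $V_{\rm eff}$ is the semiparametric variance bound in the partially logistic model (Tchetgen Tchetgen et al. 2010).

**Proof.** Coverage follows from Theorem 3, conditionally on $\hat\nu$.

If both models are correct, the minimizing predictors are $u^*$ and $v^*$ for every weight. By Lemmas S3 and S4, $\hat\nu$ converges uniformly in probability to $\nu^*=(e^{-\theta^*/2}\cosh u^*+\cosh v^*)^{-1}$, which is bounded away from zero. Also $\ell_1\ell_2=0$, so $V\ge8$ for every weight. With probability tending to one, Assumption 1 thus holds for the weighted variables with a smaller $\kappa$, and Theorem 4 applies conditionally.

By (5), the variance for a weight $\nu$ is $2E(\rho\nu^2/\nu^*)/\{E(\rho\nu)\}^2$. At $\nu=\nu^*$ this equals $V_{\rm eff}$, because $\sum\mu_{yz}^{-1}=2/(\rho\nu^*)$. □

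**Example 4 (a bounded dose).** Consider the partially logistic model with $Z\in[0,1]$ and $E(Z\mid Y=0,X)=\operatorname{expit}h^*(X)$. Put $Z_1=Z$ and $Z_0=1-Z$. For a trial value $\theta$, define

$$
W_{1z}=e^{-|\theta|}\,Ye^{-\theta Z}Z_z,\qquad W_{0z}=e^{-|\theta|}(1-Y)Z_z.
$$

These satisfy (7). Since $E(Ye^{-\theta^*Z}\mid Z,X)=e^{g^*}E(1-Y\mid Z,X)$, at $\theta=\theta^*$ they satisfy (4) with effect zero. Collect the values of $\theta$ for which Algorithm 2, with $s=p$, returns an interval containing zero. By Theorem 3, this set covers $\theta^*$ with probability at least $1-c$ if either working model is correct. We make no claim about its length.

**Example 5 (a missing outcome).** Let $Z$ indicate that $Y$ is observed. The augmented inverse probability weighted estimating function for the mean is

$$
\tau=\frac{Z\{Y-\psi(g)\}}{\psi_f(h)}+\psi(g)-\theta. \tag{10}
$$

Assume that $\psi:\mathbb R\to\mathbb R$ and $\psi_f:\mathbb R\to(0,1)$ are twice continuously differentiable with positive derivatives. A multiplier would change the estimand here, so the remedy of Section 2.2 is unavailable. For affine $\psi$, the equations can be solved in sequence by convex minimization (Tan 2020). No other outcome link guarantees uniqueness.

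**Proposition 3.** *Suppose that $\psi$ is not affine, and fix $\theta_0\in\psi(\mathbb R)$. For all $\theta_1,\theta_2$ close enough to $\theta_0$, there is a distribution under which (1) with (10) has two distinct roots, with first coordinates $\theta_1$ and $\theta_2$. It can be chosen with $X$ finitely supported, $p=5$ and $E(Z\xi\xi^T)$ nonsingular.*

## 5 Conclusion

For odds ratios and risk ratios with a binary treatment, coupling comes from the choice of estimating function. One choice removes it, and only that choice guarantees a unique root. The effect is then a function of two minimum risks, which is what permits finite-sample doubly robust inference.

Our results are theoretical, and the length of the intervals at moderate sample sizes remains to be studied numerically. It would also be useful to know whether the equations decouple jointly for a treatment with several levels.

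---

# Supplementary Material

## I Technical details

### I.1 Separation lemmas

**Lemma S1.** *Suppose that no nonzero linear functional is nonnegative on a set $\mathcal S\subset\mathbb R^d$. Then zero is interior to the convex hull of finitely many points of $\mathcal S$. This persists under small perturbations of the points, and zero is a convex combination of them with all weights positive.*

**Proof.** By the supporting hyperplane theorem, zero is interior to the convex hull of $\mathcal S$. Take a small simplex around zero, and write each vertex as a finite convex combination of points $x_i\in\mathcal S$. Being interior to their hull is equivalent to $\min_{\|a\|_2=1}\max_i a^Tx_i>0$, an open condition. Finally, $-\epsilon\sum_ix_i$ lies in the hull for small $\epsilon>0$, which gives positive weights. □

Let $\mathcal Q$ be a family of distributions for $(Y,Z)$. For $\eta=(g,h)$, put $\phi_Q(\theta,\eta)=E_Q\tau(Y,Z;\theta,\eta)$, assumed twice continuously differentiable. Fix $\theta_0$ and write $\phi_Q(\eta)=\phi_Q(\theta_0,\eta)$. Gradients and Hessians are taken in $\eta$. Consider the following conditions, which are invariant under invertible affine changes of $\eta$.

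- **(A)** For each $\eta$, some $Q$ has $\nabla\phi_Q(\eta)=0$ and $\nabla^2\phi_Q(\eta)$ nonsingular.
- **(B)** If a constant $k$ and a map $G:\mathbb R^2\to\mathbb R^2$ satisfy $k\phi_Q(\eta)+G(\eta)^T\nabla\phi_Q(\eta)\ge0$ for all $Q,\eta$, then $k=0$ and $G\equiv0$.
- **(C)** Some $\phi_Q$ is not a polynomial of degree at most two.
- **(D)** The only $2\times2$ matrix $M$ satisfying the following inequality is $M=0$:

$$
d^T\nabla^2\phi_Q(\eta)\,Md\ge0\qquad\text{for all }Q,\ \eta,\ d. \tag{S1}
$$

**Lemma S2.** *Under (A)–(D), for all $\theta_1,\theta_2$ close enough to $\theta_0$, there is a distribution under which (1) has two distinct roots, with first coordinates $\theta_1,\theta_2$. It has $X$ finitely supported, $p=5$, $E(\xi\xi^T)$ nonsingular, and all conditional distributions of $(Y,Z)$ in $\mathcal Q$.*

**Proof.** For $x=(\eta,\eta')\in\mathbb R^4$ and $\xi=(1,x^T)^T$, consider the vector

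$$
\Psi(x,Q)=\big(\phi_Q(\theta_1,\eta),\ \phi_Q(\theta_2,\eta'),\ \xi\otimes\nabla\phi_Q(\theta_1,\eta),\ \xi\otimes\nabla\phi_Q(\theta_2,\eta')\big)\in\mathbb R^{22}.
$$

We first show that these vectors satisfy the hypothesis of Lemma S1 when $\theta_1=\theta_2=\theta_0$. Put $d=\eta'-\eta$. Any linear functional of $\Psi$ has the form

$$
F=k_1\phi_Q(\eta)+k_2\phi_Q(\eta')+\{G_1(\eta)+M_1d\}^T\nabla\phi_Q(\eta)+\{G_2(\eta)+M_2d\}^T\nabla\phi_Q(\eta'),
$$

with $G_1,G_2$ affine. Suppose that $F\ge0$ everywhere.

Setting $d=0$ and using (B) gives $k_2=-k_1=:k$ and $G_2=-G_1$. Thus $F$ vanishes at $d=0$, and so does its gradient in $d$:

$$
(kI+M_1+M_2)^T\nabla\phi_Q(\eta)+\nabla^2\phi_Q(\eta)\,G_2(\eta)=0.
$$

Condition (A) gives $G_2\equiv0$. Applying (B) to each column then gives $kI+M_1+M_2=0$. With $M=(M_2-M_1)/2$, we obtain $F=kT+S$, where

$$
T=\phi_Q(\eta')-\phi_Q(\eta)-\tfrac12d^T\{\nabla\phi_Q(\eta)+\nabla\phi_Q(\eta')\},\qquad S=(Md)^T\{\nabla\phi_Q(\eta')-\nabla\phi_Q(\eta)\}.
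$$

Exchanging $\eta$ and $\eta'$ changes the sign of $T$ and leaves $S$ unchanged. Hence $S\ge|kT|\ge0$. Replacing $d$ by $td$, dividing by $t^2$ and letting $t\to0$ gives (S1). By (D), $M=0$, and so $kT\equiv0$.

If $k\ne0$, differentiating $T\equiv0$ in $\eta'$ at $\eta'=0$ gives $\nabla\phi_Q(\eta)=\nabla\phi_Q(0)+\nabla^2\phi_Q(0)\eta$ for all $Q$. This contradicts (C). Thus $k=0$, and the functional is zero.

Lemma S1 now supplies finitely many pairs $(x_i,Q_i)$. Perturb the $x_i$ to make them distinct. For $\theta_1,\theta_2$ near $\theta_0$, there are positive probabilities $\pi_i$ with $\sum_i\pi_i\Psi(x_i,Q_i)=0$. Let $X=x_i$ with probability $\pi_i$, and let $Q_i$ be the conditional distribution there.

Using the first two coordinates of $X$ as $(g,h)$ gives a root with first coordinate $\theta_1$. Using the last two gives a different root with first coordinate $\theta_2$. The matrix $E(\xi\xi^T)$ is nonsingular, since otherwise the $\Psi(x_i,Q_i)$ would lie in a proper subspace. Finally, rescale $\xi$ so that it is bounded by 1. □

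We will use one consequence of (S1). If $M=ab^T$ with $b\ne0$, and $t^Tb=0$, then

$$
t^T\nabla^2\phi_Q(\eta)\,a=0. \tag{S2}
$$

To see this, put $d=t+\epsilon b$ in (S1) and let $\epsilon\to0$ from both sides.

### I.2 Proofs of Theorem 1 and Propositions 2 and 3

**Proof of Theorem 1.** Take $\theta_0=\theta^*$, and let $\mathcal Q$ consist of the conditional distributions satisfying (4). Use the coordinates $(u,v)$. By (6),

$$
\phi_Q=2\rho\,w\,\{\cosh(u-u^*)-\cosh(v-v^*)\},
$$

where $(u^*,v^*)$ ranges over $\mathbb R^2$. Let $u^*$ or $v^*$ tend to $\pm\infty$. Then each of the four functions

$$
we^{u},\quad we^{-u},\quad -we^{v},\quad -we^{-v} \tag{S3}
$$

is a pointwise limit of positive multiples of the $\phi_Q$, together with its first two derivatives. We verify (A)–(D).

*Condition (A).* At $(u,v)=(u^*,v^*)$, the gradient is zero and the Hessian is $2\rho wJ$, where $J=\operatorname{diag}(1,-1)$.

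*Condition (B).* Write $G=(G_u,G_v)$ and $l=k+G^T\nabla\log w$. Applied to (S3), the inequality gives $l\ge|G_u|$ and $l\le-|G_v|$. Hence $G=0$ and $k=0$.

*Condition (C).* Otherwise $we^u$ and $we^{-u}$ would both be polynomials. Their ratio is $e^{2u}$, so this is impossible.

*Condition (D).* Suppose that $M\ne0$ satisfies (S1). The Hessian found under (A) gives $d^TJMd\ge0$ for all $d$. A real $2\times2$ matrix with a nonnegative quadratic form has nonnegative determinant. Hence $\det M\le0$.

First suppose that $\det M<0$. Then $M$ has independent eigenvectors $d_+$ and $d_-$, with a positive and a negative eigenvalue. By (S1), the functions (S3) are convex on every line in direction $d_+$. Thus $we^v$ and $we^{-v}$ are positive and concave on each such line, and therefore constant on it. So is their geometric mean $w$. In direction $d_-$, the same argument applies to $we^u$ and $we^{-u}$. Hence $w$ is constant, a contradiction.

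Now suppose that $M=ab^T$ has rank one. Take $t\ne0$ with $t^Tb=0$, and write $D_a,D_t$ for directional derivatives. Applying (S2) to (S3) gives

$$
D_tD_aw+t_ia_iw=0,\qquad t_iD_aw+a_iD_tw=0\qquad(i=1,2).
$$

If $a$ and $t$ are independent, the second pair of equations gives $D_aw=D_tw=0$, so $w$ is constant. If they are parallel, take $t=a$. Then $D_aw\equiv0$, and the first pair gives $a_i^2w=0$, so $a=0$. Both cases are contradictions.

The theorem now follows from Lemma S2. □

**Proof of Proposition 2.** Let $x=(\eta,\eta^*)\in\mathbb R^4$ and $\xi=(1,x^T)^T$. Given $X=x$, let $(Y,Z)$ follow (4) with $(g^*,h^*)=\eta^*$. Both working models are then correct, whatever the distribution of $X$. The conditional mean of (2) at $(\theta,\eta)$ is

$$
\phi=\sum_{y,z}q_{yz}(y-\operatorname{expit}g)(z-\operatorname{expit}h),\qquad q_{yz}=\mu_{yz}e^{-yz\theta}.
$$

We apply Lemma S1 to the vectors $(\phi,\xi\otimes\nabla\phi)$ and construct the distribution of $X$ as in Lemma S2. It suffices to show that if $k\phi+G(\eta,\eta^*)^T\nabla\phi\ge0$ everywhere, with $G$ affine, then $k=0$ and $G=0$.

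Fix $\eta^*$ and let $t\to\infty$. Along $\eta=(-t,-t)$ we have $\phi\to q_{11}>0$, and along $\eta=(-t,t)$ we have $\phi\to-q_{10}<0$. On both paths $\nabla\phi$ decays exponentially and $G=O(t)$. Hence $k=0$.

As a function of $\eta$, $\phi$ is a constant plus a positive multiple of

$$
(\operatorname{expit}g-\operatorname{expit}g^\dagger)(\operatorname{expit}h-\operatorname{expit}h^\dagger).
$$

Here $g^\dagger,h^\dagger$ are the marginal log odds of the table $(q_{yz})$:

$$
g^\dagger=g^*+\zeta(h^*),\qquad h^\dagger=h^*+\zeta(g^*),\qquad \zeta(t)=\log\frac{1+e^{t+\theta^*-\theta}}{1+e^t}.
$$

At $\eta^\dagger=(g^\dagger,h^\dagger)$, the gradient of $\phi$ vanishes and its Hessian is nonsingular. The nonnegative function $G^T\nabla\phi$ therefore has a minimum there, and differentiating it gives $G(\eta^\dagger,\eta^*)=0$ for all $\eta^*$.

Because $\theta\ne\theta^*$, the function $\zeta$ is bounded and not constant. So $1,g^*,h^*,\zeta(g^*),\zeta(h^*)$ are linearly independent functions of $\eta^*$. It follows that $G=0$. □

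**Proof of Proposition 3.** Let $\mathcal Q$ allow every $\pi=P(Z=1)\in(0,1)$ and every $\mu=E(Y\mid Z=1)\in\psi(\mathbb R)$. With $f=1/\psi_f$,

$$
\phi_Q=\pi f(h)\{\mu-\psi(g)\}+\psi(g)-\theta_0,
$$

$$
\nabla\phi_Q=\begin{pmatrix}\psi'(1-\pi f)\\ \pi f'(\mu-\psi)\end{pmatrix},\qquad \nabla^2\phi_Q=\begin{pmatrix}\psi''(1-\pi f)&-\pi f'\psi'\\-\pi f'\psi'&\pi f''(\mu-\psi)\end{pmatrix}.
$$

The choice $(\pi,\mu)=(\psi_f(h),\psi(g))$ verifies (A). In (B), the same choice gives $k\{\psi(g)-\theta_0\}\ge0$ for all $g$, so $k=0$. Nearby choices make $\nabla\phi_Q$ cover a neighborhood of zero, so $G=0$. Since $f$ is positive and strictly monotone on $\mathbb R$, it is not a polynomial of degree at most two. This gives (C), and also $f''\not\equiv0$.

For (D), let $\pi\to0$ in (S1) at a point where $\psi''\ne0$. Then $d_1(M_{11}d_1+M_{12}d_2)$ cannot change sign, so $M_{12}=0$. Taking $d=(0,1)^T$ gives $M_{22}f''(\mu-\psi)\ge0$ for all $\mu$, so $M_{22}=0$.

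Thus $M=a\,(1,0)$ for some column vector $a$. By (S2), $-f'\psi'a_1+f''(\mu-\psi)a_2=0$ for all $\mu$ and $\eta$. Hence $a=0$, and Lemma S2 applies. Since every $\pi$ is positive, $E(Z\xi\xi^T)$ is also nonsingular. □

### I.3 Lemmas for regularized estimation

Let $L$ be $R_j$, or a sum of the losses $\ell_j(U_i;\cdot)$ with nonnegative weights. If $\|b\|_1\le1$, then $|b^T\xi|\le1$. For $|t|\le1$ we have $t^2/3\le e^t-1-t\le t^2$ and $e^t\ge1/3$. Therefore

$$
\tfrac13b^T\nabla^2L(\beta)b\ \le\ L(\beta+b)-L(\beta)-b^T\nabla L(\beta)\ \le\ b^T\nabla^2L(\beta)b, \tag{S4}
$$

and $\nabla^2L(\beta+b)\succeq\nabla^2L(\beta)/3$.

Drop the subscript $j$, and consider the event

$$
\|\nabla L(\bar\beta)\|_\infty\le\lambda/2,\qquad \|\nabla^2L(\bar\beta)-\Sigma\|_{\max}\le\lambda,\qquad s\lambda\le\kappa/200. \tag{S5}
$$

**Lemma S3.** *Suppose that Assumption 1 holds and $sr_k\to0$. Let $L$ be the average loss over $k$ observations. If (7) holds, the terms may also carry independent standard exponential weights. Then (S5) holds for $\lambda=Ar_k$ with probability tending to one.*

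**Proof.** The gradient and Hessian at $\bar\beta$ have means $0$ and $\Sigma$. Each entry is an average of independent variables bounded in absolute value by $e^{C_0}W$, or by $2e^{C_0}\omega$ in the weighted case. These bounds are sub-exponential. By Bernstein's inequality, for large $A$, each entry deviates from its mean by more than $Ar_k/2$ with probability at most $2(epk)^{-3}$. Take a union bound over the $p+p^2$ entries. □

The next lemma follows the standard Lasso argument (Bühlmann and van de Geer 2011).

**Lemma S4.** *Under Assumption 1 and (S5), any minimizer $\hat\beta$ of $L+\lambda\|\cdot\|_1$ satisfies, with $\hat b=\hat\beta-\bar\beta$,*

$$
\|\hat b\|_1\le144s\lambda/\kappa<1,\qquad |L(\hat\beta)-L(\bar\beta)|\le\lambda\|\hat b\|_1,\qquad R(\hat\beta)-\bar R\le6\lambda\|\hat b\|_1 .
$$

**Proof.** Put $b=\hat b/\max(1,\|\hat b\|_1)$ and $H=\nabla^2L(\bar\beta)$, and let $S$ be the support of $\bar\beta$. By convexity, the penalized loss at $\bar\beta+b$ is at most its value at $\bar\beta$. Then (S4) and (S5) give

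$$
\tfrac13b^THb\le\tfrac32\lambda\|b_S\|_1-\tfrac12\lambda\|b_{S^c}\|_1 .
$$

Hence $\|b\|_1\le4\|b_S\|_1\le4\sqrt s\,\|b\|_2$, and

$$
\frac{\kappa}{32s}\|b\|_1^2\le\Big(\frac{\kappa}{16s}-\lambda\Big)\|b\|_1^2\le b^THb\le\tfrac92\lambda\|b\|_1 .
$$

Thus $\|b\|_1\le144s\lambda/\kappa<1$, which forces $b=\hat b$. Convexity and optimality give

$$
-\lambda\|b\|_1/2\le L(\hat\beta)-L(\bar\beta)\le\lambda\|b\|_1 .
$$

Finally, (S4) applied to $R$ gives $R(\hat\beta)-\bar R\le b^T\Sigma b\le b^THb+\lambda\|b\|_1^2\le6\lambda\|b\|_1$. □

**Lemma S5.** *The quantity (8) always satisfies $L^-\le\inf_{\|\beta\|_0\le s}L(\beta)$. Under Assumption 1 and (S5), it also satisfies $L^-\ge L(\bar\beta)-456s\lambda^2/\kappa$.*

**Proof.** For the first claim, we may assume $\hat\kappa\ge24s\lambda$. Optimality gives $\|\nabla L(\hat\beta)\|_\infty\le\lambda$. Let $\|\beta\|_0\le s$ and $b=\beta-\hat\beta$. If $\|b\|_1\le2\hat t$, convexity gives $L(\beta)\ge L(\hat\beta)-2\lambda\hat t$.

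Otherwise, the inequality $\|b\|_1\le\sqrt{2s}\,\|b\|_2+\hat t$ implies $\|b\|_1^2\le8s\|b\|_2^2$. By the definition of $\hat\kappa$,

$$
b^T\nabla^2L(\hat\beta)b\ge\hat\kappa\|b\|_2^2\ge\hat\kappa\|b\|_1^2/(8s).
$$

For $0\le t\le1$, (S4) then gives

$$
L(\hat\beta+tb/\|b\|_1)-L(\hat\beta)\ \ge\ -\lambda t+\frac{\hat\kappa t^2}{24s}\ \ge\ -\frac{6s\lambda^2}{\hat\kappa}.
$$

The middle expression is nonnegative at $t=1$. By convexity, the left side stays nonnegative for $t\ge1$. Taking $t=\|b\|_1$ proves the first claim.

For the second claim, take $\Delta=\{\Sigma-\nabla^2L(\bar\beta)\}/3$. Since $\|\hat b\|_1<1$, we have $\nabla^2L(\hat\beta)+\Delta\succeq\Sigma/3$. Hence

$$
\hat\kappa\ge(\kappa-8s\lambda)/3\ge\kappa/4\ge24s\lambda.
$$

Also $\hat t\le\|\hat\beta_{S^c}\|_1\le\|\hat b\|_1$. By Lemma S4, $L(\bar\beta)-L^-\le(144+288+24)s\lambda^2/\kappa$. □

### I.4 Proofs of Theorems 2 and 4

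**Proof of Theorem 2.** Lemmas S3 and S4 give

$$
\|\hat\beta_j-\bar\beta_j\|_1=O_p(sr_n),\qquad \hat R_j=\tilde E\ell_j(\bar\beta_j)+O_p(sr_n^2).
$$

Moreover, $\bar R_j=(\Sigma_j)_{11}\ge\kappa$ and $\tilde E\ell_j(\bar\beta_j)-\bar R_j=O_p(n^{-1/2})$. Expanding the two logarithms yields the stated expansion, since $n^{-1}\le sr_n^2$.

For every observation,

$$
|\ell_j(\hat\beta_j)-\ell_j(\bar\beta_j)|\le\big(e^{\|\hat\beta_j-\bar\beta_j\|_1}-1\big)e^{C_0}W. \tag{S6}
$$

As $W$ has bounded moments of each order, $\hat V=\tilde E(\varphi^2)+o_p(1)=V+o_p(1)$. Finally, $|\varphi|\le2e^{C_0}W/\kappa$ and $V\ge\kappa$, so Lyapunov's central limit theorem gives the coverage of $\bar\theta$. Proposition 1 gives that of $\theta^*$. □

**Proof of Theorem 4.** The rate conditions imply $s\le m\,sr_m^2=o(n^{1/2})$, and hence $(sr_m)^2=o(1)$. Since $r_k$ decreases in $k$, Lemma S3 applies to the samples of sizes $m$, $N$ and $n$. Stochastic orders below refer jointly to the data and the weights.

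The exact infimum lies between the bound (8) and $L_j(\bar\beta_j)$. For either choice of $L_j^-$, Lemma S5 therefore gives

$$
L_j^-=L_j(\bar\beta_j)+O_p(sr_N^2)=L_j(\bar\beta_j)+o_p(n^{-1/2}).
$$

Given the pilot sample, $L_j(\check\beta_j)-L_j(\bar\beta_j)$ is an average of $N$ independent terms. Their mean is $R_j(\check\beta_j)-\bar R_j=O_p(sr_m^2)$, by Lemma S4. Their second moment is $o_p(1)$, by (S6) applied to $\check\beta_j$. Also $B_j\le\exp(C_0+\|\check\beta_j-\bar\beta_j\|_1)=O_p(1)$. Hence

$$
L_j^+=L_j(\bar\beta_j)+o_p(n^{-1/2}).
$$

Expanding the logarithms, with $\varphi_i=\varphi(U_i)$, gives

$$
T_\pm=\bar\theta+N^{-1}\sum_{i=1}^N\omega_i\varphi_i+o_p(n^{-1/2}).
$$

The difference between $N^{-1}\sum_{i\le N}\varphi_i$ and $\tilde E(\varphi)$ has mean zero and variance $V(N^{-1}-n^{-1})=o(n^{-1})$. By Theorem 2,

$$
\sqrt{N/V}\,(T_\pm-\hat\theta)=(NV)^{-1/2}\sum_{i=1}^N(\omega_i-1)\varphi_i+o_p(1).
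$$

Under (7), the $\varphi_i$ are uniformly bounded, and $N^{-1}\sum_i\varphi_i^2/V\to1$ in probability. By Lyapunov's theorem, the conditional distribution of the leading term, given the data, converges in probability to $N(0,1)$. By Markov's inequality, the remainder is also negligible conditionally on the data. The conditional quantiles therefore converge in probability to those of $N(0,1)$. Since $N/n\to1$, the result follows. □
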